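# Optimal Bid Sequences against Competing Adversaries with Unequal Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an auction of $n$ objects, a *disadvantaged* bidder is one whose bidding algorithm is known to her opponents. Chen, Kao, and Lu found her optimal position-randomized algorithm against one adversary and left the case of more bidders open. We treat any fixed number $k\ge2$ of self-interested adversaries with arbitrary fixed budgets, who answer her algorithm with a Nash equilibrium up to $o(n)$ objects. We determine the largest fraction of the objects that she can win as $n\to\infty$, over all algorithms and all such equilibria, and we attain it with a position-randomized algorithm. If there are two adversaries, or if the two richest have equal budgets, the algorithm attains this fraction in *every* such equilibrium.

Being disadvantaged turns out to be an advantage. If her budget is $a$ and no adversary holds more than half of the adversaries' total budget $C$, the fraction is $2a/(2a+C)$, the proportional share of a doubled budget. We also show that several disadvantaged bidders reach the optimum without pooling their money. When the two richest adversaries have equal budgets, we determine exactly when this collusion is self-enforcing.

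## 1 Introduction

When bidding is delegated to software, a bidding algorithm can be copied or intercepted even if its random choices stay secret. Kao, Qi, and Tan [9] proposed a multiple-object auction for studying this risk. We use the following version.

- **M1.** There are $n$ objects, a *disadvantaged bidder* $\mathcal D$ with budget $a>0$, and *adversaries* $\mathcal A_1,\dots,\mathcal A_k$ with budgets $c_1\ge\dots\ge c_k>0$. Each bidder maximizes the expected number of objects that he or she wins.
- **M2.** A *bidding algorithm* randomly generates $n$ nonnegative bids, one per object, whose sum never exceeds the budget. Different bidders randomize independently. An object goes to its highest bidder, with ties broken uniformly.
- **M3.** The adversaries learn the algorithm of $\mathcal D$, but not its output. They then choose their own algorithms simultaneously.

An algorithm is *position-randomized* if it randomly permutes one fixed bid sequence. Our upper bounds hold for all algorithms, and the algorithms that attain them are position-randomized.

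Kao et al. [9] studied equal budgets with a single informed adversary. Chen, Kao, and Lu [5] solved the position-randomized auction exactly for $k=1$ and unequal budgets. There, as $n\to\infty$, $\mathcal D$ wins the fraction $a/(2c_1)$ if $a\le c_1$, and $1-c_1/(2a)$ otherwise. They asked what happens with more than two bidders, and what equilibria arise when bidders collude without pooling their money.

With two or more adversaries, the problem of $\mathcal D$ is no longer a zero-sum game, because the adversaries also bid against each other. We solve it for every fixed $k\ge2$ and all fixed budgets, up to $o(n)$ objects. Let $C=c_1+\dots+c_k$.

1. We determine the largest limiting fraction $v$ that $\mathcal D$ can win, over all her algorithms and all equilibria of the adversaries up to $o(n)$ objects (Theorem 3.7). If $c_1\le C/2$, then $v=2a/(2a+C)$. Otherwise, $v$ is the maximum of an explicit function of two variables.
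2. If $k=2$ or $c_1=c_2$, our algorithm wins this fraction whichever equilibrium the adversaries choose (Theorem 4.4). For example, among three bidders with equal budgets, the one whose algorithm has leaked wins half of the objects.
3. Several disadvantaged bidders do as well without pooling their money as with it. If $c_1=c_2$, a member of this group has no profitable deviation exactly when her budget is at most $C/2$ (Theorem 5.1).
4. Suppose that the adversaries value finitely many kinds of objects differently, and that each adversary has an identical twin. Then the auction becomes a Fisher market in which $\mathcal D$ pays half price (Theorem 5.2).

The factor of two has a simple source. Competition among the adversaries sets a price $p$ per object. Bids spread uniformly over $[0,p]$ make an object no more attractive than any other, yet they cost only $p/2$ on average. A bidder with a secret algorithm would lower such bids once nobody contested them. A bidder whose algorithm is known cannot lower them unnoticed.

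Without M3, the auction is the Colonel Blotto game, which Roberson [12] solved for two bidders and identical objects. Its relaxation to budgets that hold in expectation is the General Lotto game [7]. Boix-Adserà, Edelman, and Jayanti [3] constructed equilibria for several bidders with equal budgets. Liu et al. [10] analyzed the relaxation for several bidders with unequal budgets, and Bichler and Ghosh [2] proved hardness results for the discrete game. In all of these works the bidders move simultaneously.

Commitment to a mixed strategy in general games is studied by von Stengel and Zamir [13]. In Blotto games, earlier work on commitment treats deterministic announcements on some objects [4], one follower under a lottery rule [11], and a regulator who biases a two-player contest [8]. We know of no earlier determination of the optimal commitment against several competing bidders when the highest bid wins.

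We need a few definitions. Throughout, $k\ge2$ and the budgets are fixed, $n\to\infty$, and the constants in $O(\cdot)$ may depend on the budgets. Write
$$b=c_1,\qquad c=C-c_1,\qquad S=a+c.$$
Given an algorithm of $\mathcal D$, an *$\varepsilon$-response* is a choice of algorithms for the adversaries such that none of them can gain more than $\varepsilon$ objects by switching to any other algorithm. A *response* is a family of $\varepsilon_n$-responses with $\varepsilon_n=o(n)$. This includes exact Nash equilibria whenever they exist.

A $1$-response always exists. To see this, restrict the adversaries' bids to multiples of $c_k/n^2$ and apply Nash's theorem. An unrestricted sequence can be made restricted, at a loss of at most one object, by replacing its largest bid with zero and rounding the others up.

Section 2 presents the algorithm, and Section 3 proves that it is optimal. Section 4 gives guarantees that hold in every response. Section 5 treats collusion and objects of several kinds. Section 6 lists open problems.

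## 2 A bidding algorithm for the disadvantaged bidder

In §2.1 we define $v$ and the algorithm $\Psi$. In §2.2 we give a response in which $\Psi$ wins the fraction $v$.

### 2.1 The bid sequence

For $0<\rho<1$ and $t\ge1$, let
$$\kappa(\rho)=\frac1\rho\ln\frac1{1-\rho}=\sum_{m\ge0}\frac{\rho^m}{m+1},$$
$$\varphi(\rho,t)=\frac{1-\kappa(\rho)(1-t\rho)}{t^2\rho}=\frac1{t^2}\sum_{m\ge0}\Big(\frac t{m+1}-\frac1{m+2}\Big)\rho^m .$$
The series shows that $\varphi$ increases with $\rho$. Also, $\varphi(1/t,t)=1/t$ for $t>1$. We will twice use the identity
$$\int_u^T\frac{q-u}{\rho q}\,dq=T-\kappa(\rho)u\qquad\text{for } u=(1-\rho)T>0.\tag{1}$$

On the triangle $0<\rho\le\sigma\le1$, define
$$\mu(\rho,\sigma)=\Big(\frac{2a}{\sigma^2}+\frac{2c}{\rho^2}\Big)^{-1},$$
$$f(\rho,\sigma)=\mu(\rho,\sigma)\Big(\frac{2a}\sigma+\frac c\rho-b\Big),\qquad g(\rho,\sigma)=\mu(\rho,\sigma)\,\frac{2a}{\sigma^2}\big(1-\kappa(\rho)(1-\sigma)\big).$$
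At $(1,1)$ we give $\kappa(\rho)(1-\sigma)$ its limiting value $0$. Let
$$v=\begin{cases}\dfrac{2a}{2a+C}&\text{if } b\le c;\\[2ex]\displaystyle\max_{0<\rho\le\sigma\le1}\min\{f(\rho,\sigma),g(\rho,\sigma)\}&\text{if } b>c.\end{cases}\tag{2}$$

**Lemma 2.1.** *If $b>c$, the maximum in (2) exists and is attained at a point with $f\le g$. Moreover, $v\ge v_0>0$, where $v_0=1-C/(2S)$ if $b\le S$, and $v_0=a/(2b)$ otherwise.*

*Proof.* The inequality $f\le g$ is equivalent to
$$b-\frac c\rho\ \ge\ \frac{2a}{\sigma^2}(\kappa(\rho)-1)(1-\sigma).\tag{3}$$
It holds at $(1,1)$ and implies $\rho\ge c/b$. Hence it defines a nonempty compact set.

Start from a point with $f>g$. Increase $\rho$ and $\sigma$ in a fixed ratio until $\sigma=1$, and then increase $\rho$ to $1$. On the first segment, $g=2a(\mu/\rho)\varphi(\rho,\sigma/\rho)$ increases. On the second, $g=2a\mu$ increases. The path contains a point with $f=g$, and this point is at least as good as the starting point. This proves the first claim.

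The point $\rho=\sigma=\min\{1,S/b\}$ satisfies (3), because $(\kappa(\rho)-1)(1-\rho)\le\rho/2$. At this point $f=v_0$. ∎

If $b\le c$, set $\rho=\sigma=1$ and $\mu=1/(2a+C)$. If $b>c$, take $(\rho,\sigma)$ from Lemma 2.1 and set $\mu=\mu(\rho,\sigma)$. In both cases, let
$$\lambda=\mu/\rho,\qquad \tau=\sigma/\mu,\qquad A=2a\mu/\sigma^2,\qquad L=1-A.$$

**The algorithm $\Psi$.** Call the first $N=\lfloor An\rfloor$ objects the *territory*, and let $\ell=\lfloor\sigma N\rfloor$. Permute the multiset
$$\Big\{\frac{2ia}{\ell(\ell+1)}\ \Big|\ i=1,\dots,\ell\Big\}\cup\{0\}^{N-\ell}$$
uniformly over the territory. Bid zero on every other object.

Given $A$ and $\sigma$, this takes $O(n)$ time. A sequence of zero bids followed by proportional bids also appears in [5]. Here its length is different, and it is permuted over only part of the objects.

From now on, we multiply all bids by $n$, so that a budget bounds the average bid per object. Sizes of sets of objects, spending, and winnings are divided by $n$ unless they are stated in objects. On the territory, the distribution function of a bid of $\Psi$ is uniformly within $O(1/n)$ of
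$$H(x)=\min\{1,\ 1-\sigma+\mu x\},$$
which reaches $1$ at $\tau$.

### 2.2 A lower bound on $\mathcal D$'s winning

Suppose for the moment that $b>c$. Let $z=b-c/\rho$, and consider the distribution function
$$P_0(x)=\min\{1,\ \lambda x/H(x)\}\qquad(x>0).$$
It is supported on $[0,\tau]$. If $\sigma=1$, its mean is zero. Otherwise, the substitution $q=H(x)$ and (1) with $u=1-\sigma$ show that its mean is $(\kappa(\rho)-1)(1-\sigma)/\mu$. The definitions, (3), and $v>0$ now give
$$L=\frac{2\lambda c}\rho,\qquad v=A\sigma-\mu z,\qquad A\cdot\operatorname{mean}(P_0)\le z<A\tau.\tag{4}$$

**Lemma 2.2.** *There is an $O(1)$-response to $\Psi$, consisting of position-randomized algorithms, in which $\mathcal D$ wins $vn+O(1)$ objects.*

*Proof.* We divide the objects outside the territory into blocks and first prescribe ideal bid distributions. Unspecified bids are zero.

Case 1: $b\le c$. Arrange arcs of lengths $c_1,\dots,c_k$ on a circle of length $C$. Let $x_{hi}$ be the measure of the points of arc $i$ whose antipodes lie in arc $h$. Then $x_{hi}=x_{ih}$, $x_{ii}=0$, and $\sum_hx_{hi}=c_i$. Give each pair $h<i$ a block of size $2\mu x_{hi}$, on which both bid uniformly in $[0,1/\mu]$. The sizes sum to $\mu C=L$, and $\mathcal A_i$ spends $c_i$.

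Case 2: $b>c$. Give each $i\ge2$ a block of size $Lc_i/c$. There $\mathcal A_1$ and $\mathcal A_i$ use the classical distribution functions $\lambda x$ and $1-\rho+\mu x$ on $[0,1/\lambda]$, respectively [1, 7]. Then $\mathcal A_i$ spends $c_i$, and $\mathcal A_1$ spends $c/\rho$ over all blocks. On the territory, $\mathcal A_1$ uses a mixture of $P_0$ and the constant bid $\tau$ with mean $z/A$. This mixture exists by (4), and its distribution function is at most $P_0$.

In both cases, put $\lambda_1=\mu$ and $\lambda_i=\lambda$ for $i\ge2$. Put $u_1=1-\sigma$ on the territory and $u_1=1-\rho$ elsewhere, and put $u_i=0$ for $i\ge2$. On every object, a bid $x$ of $\mathcal A_i$ is a highest bid with probability at most $u_i+\lambda_ix$. Equality holds on the support of his distribution, and ties for the highest bid have probability zero. Since he spends his whole budget, he has no profitable deviation. The winning of $\mathcal D$ is $A=v$ in Case 1 and $A\sigma-\mu z=v$ in Case 2.

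Now round the block sizes down, and let everyone bid zero on the $O(1)$ remaining objects. On a block or territory of $N'$ objects, replace each adversary's distribution by the bid $0$ and its quantiles at $1/N',\dots,(N'-1)/N'$, uniformly permuted. This does not increase his spending, and it changes his distribution function by at most $1/N'$. The probabilities above therefore change by $O(1/n)$ per object. ∎

## 3 The optimality of the algorithm $\Psi$

This section proves that no algorithm wins more than $v$ in any response. In §3.1 we reduce a response to exact conditions on single objects. In §3.2 we derive the bound from these conditions.

### 3.1 Technical lemmas

Give $\mathcal D$ the index $0$. Consider independent bids $X_0,\dots,X_k\ge0$ on one object, with distribution functions $F_i$ and finite means $e_i$. Let $G_i=\prod_{h\ne i}F_h$ and $K=\prod_hF_h$. These bids form a *local equilibrium* with *multipliers* $\lambda_1,\dots,\lambda_k>0$ and *intercepts* $u_1,\dots,u_k\in[0,1]$ if the following conditions hold.

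- **E1.** For $i\ge1$ and $x\ge0$, we have $G_i(x)\le u_i+\lambda_ix$, with equality on the support of $F_i$.
- **E2.** With probability one, no two adversaries both have a highest bid.

For $i\ge1$, E1 gives $X_i\le1/\lambda_i$, and the probability that $X_i$ is a highest bid is
$$w_i=u_i+\lambda_ie_i .$$
By E2, the probability that $X_0$ exceeds all other bids is $w_0=1-\sum_{i\ge1}w_i$.

Conditions like E1 are known for exact equilibria when budgets hold only in expectation [10, Lemma 1]. The next lemma derives them for strict budgets and approximate equilibria. Its first step is a rounding argument of Shapley–Folkman type.

**Lemma 3.1.** *Take algorithms of $\mathcal D$ and a response for infinitely many $n$, with the objects partitioned into a fixed finite number of regions. There are a subsequence, constants $\lambda_i>0$, and a random pair consisting of a region and a local equilibrium with these multipliers, such that the following hold.*

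1. *The region of a uniformly random object and the distribution of $\mathcal D$'s bid on it converge jointly in distribution to the random region and $F_0$.*
2. *The winning of bidder $i$ in region $R$ converges to $\mathbb E[w_i;R]$.*
3. *$\mathbb E e_i=c_i$ for $i\ge1$, and $\mathbb E[e_0;R]$ is at most the limit of $\mathcal D$'s expected spending on $R$.*

*Proof.* A second subscript $j$ refers to object $j$ of the finite auction. In particular, $w_{ij}$ is the probability that bidder $i$ wins it.

Step 1: choosing the multipliers. Fix $i\ge1$, and let $B=(n-1)c_i$. For $y>0$, let
$$u_{ij}(y)=\max_{x\ge0}\,(G_{ij}(x)-yx),\qquad U(y)=\sum_ju_{ij}(y)+yB.$$
The maxima exist by upper semicontinuity, and every maximizer is at most $1/y$. Let $\lambda_i$ minimize the convex function $U$ on $[1/n,\infty)$. Write $u_{ij}=u_{ij}(\lambda_i)$, and let $x_j^-$ and $x_j^+$ be the least and greatest maximizers there. The one-sided derivatives of $U$ give $\sum_jx_j^-\le B$. If $\lambda_i>1/n$, they also give $\sum_jx_j^+\ge B$.

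Replace $x_j^-$ by $x_j^+$, one object at a time, for as long as the sum stays at most $B$. The resulting bids $x_j$ satisfy $\lambda_i(B-\sum_jx_j)\le\max\{1,c_i\}$. The sequence $(x_j+c_i/n)_j$ is feasible, and it wins at least $\sum_jG_{ij}(x_j)\ge U(\lambda_i)-O(1)$ objects. Hence $\lambda_i=O(1)$, and
$$\sum_ju_{ij}+\lambda_inc_i\le\sum_jw_{ij}+o(n).\tag{5}$$

Step 2: the multipliers stay away from zero. Let $Z=a+C$. By Markov's inequality, the average of the $u_{ij}$ is at least $1-Z/x-\lambda_ix$ for every $x>0$. It is therefore at least $1-2\sqrt{Z\lambda_i}$. On the other hand, on at least half of the objects, a bid of $4Z$ wins with probability at least $1/2$. So every adversary wins $\Omega(n)$ objects in a response. Since $k\ge2$, the right side of (5) is at most $n-\Omega(n)$. Thus $\lambda_i=\Omega(1)$.

Step 3: passing to the limit. Let $r_{ij}=u_{ij}+\lambda_ie_{ij}-w_{ij}$. A bid $x$ wins with probability at most $\min\{1,u_{ij}+\lambda_ix\}$, so
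$$r_{ij}\ge\mathbb E(\lambda_iX_{ij}-1)^+\ge0.\tag{6}$$
By (5), the average of $r_{ij}$ over $j$ tends to $0$, and that of $e_{ij}$ tends to $c_i$.

For a uniformly random $j$, record its region and all the $F_{ij}$, $u_{ij}$, and $w_{ij}$. Viewing the $F_{ij}$ as measures on $[0,\infty]$, the record lies in a compact metric space. Pass to a subsequence on which the multipliers and the spending on each region converge, and on which the record converges in distribution. By Skorokhod's representation theorem, and after taking a further subsequence, we may assume that almost surely the record converges and $r_{ij}\to0$.

Fatou's lemma gives the claim about $e_0$. For $i\ge1$, (6) shows that $e_{ij}$ converges to the mean $e_i$ of the limiting distribution. It also gives $\lambda_ie_{ij}\le1+r_{ij}$, so the convergence holds in expectation and $\mathbb Ee_i=c_i$.

The inequality in E1 passes to the limit at continuity points of $G_i$, and then everywhere by right continuity. Let $\bar w_i$ be the limit of $w_{ij}$. For $i\ge1$, the portmanteau theorem gives
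$$u_i+\lambda_ie_i=\bar w_i\le\Pr(X_i\text{ is a highest bid})=\int G_i\,dF_i\le u_i+\lambda_ie_i.$$
So equality holds in E1 for $F_i$-almost every $x$. By upper semicontinuity, it holds on the whole support. Similarly, $\bar w_0\ge\Pr(X_0\text{ exceeds all other bids})$. The $k+1$ events just named cover the sample space, and $\sum_i\bar w_i=1$. Hence they are almost surely disjoint, which is E2, and $\bar w_i=w_i$ for all $i$. ∎

We call the outcome of Lemma 3.1 a *limit auction*, and write $W_i=\mathbb Ew_i$. A bound on $W_0$ for all limit auctions gives the same bound, up to $o(n)$ objects, for all responses.

Statement 1 below is the familiar dissipation of surplus in all-pay auctions; see [1] and [10, Lemma 2]. Statement 4 is the source of the factor of two.

**Lemma 3.2.** *In a local equilibrium, let $h\ne i$ be adversaries with $\lambda_h\le\lambda_i$. Let $t_i$ be the greatest point of the support of $F_i$.*

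1. *$u_i=0$, and hence $K(x)\le\lambda_ix$.*
2. *$(\lambda_i-\lambda_h)t_i\le u_h\le1-\lambda_h/\lambda_i$.*
3. *If $\lambda_h<\lambda_i$, then $e_h-e_i\ge u_h^2/(2(\lambda_i-\lambda_h))$.*
4. *$w_0\le2\lambda_ie_0$.*

*Proof.* Statements 1 and 2. Since $F_i(t_i)=1$, we have $G_h(t_i)\ge G_i(t_i)=u_i+\lambda_it_i$. Thus $u_h\ge u_i+(\lambda_i-\lambda_h)t_i$.

Suppose that $u_i>0$, so that $u_h>0$ as well. Let $x$ be the least point in the union of the two supports. It lies in the support of one bidder, so by E1 the other has an atom at $x$. By E1 again, so does the first. Since $G_i(x)>0$, this contradicts E2. Hence $u_i=0$.

Finally, $G_h(t_h)\le G_i(t_h)\le\lambda_it_h$. Therefore $u_h=G_h(t_h)-\lambda_ht_h\le(1-\lambda_h/\lambda_i)G_h(t_h)$.

Statement 3. Let $\delta=\lambda_i-\lambda_h$. We have $e_h-e_i=\int_0^\infty(F_i-F_h)\,dx$. For $x\ge u_h/\delta$, Statement 2 gives $F_i(x)=1$. So it suffices to prove $F_i(x)-F_h(x)\ge u_h-\delta x$ for $x<u_h/\delta$.

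If the support of $F_h$ meets $[0,x]$, let $y$ be its greatest point there. Then $G_h(y)-G_i(y)\ge u_h-\delta y>0$. The left side is $F_i(y)-F_h(y)$ times a factor in $[0,1]$. The claim follows because $F_h(x)=F_h(y)$ and $F_i(x)\ge F_i(y)$.

Otherwise, let $y>x$ be the least point of that support. By E2, it almost never happens that $X_i$ lies in $(0,y]$ and is a highest bid. By E1, $F_i$ therefore has no mass in $(0,y]$. Thus $F_i(x)=F_i(y)\ge G_h(y)\ge u_h$, while $F_h(x)=0$.

Statement 4. Both $F_0$ and $G_0$ are nondecreasing, and $\int F_0\,dF_0\ge\frac12$. By Chebyshev's association inequality,
$$\lambda_ie_0\ge\int F_0G_0\,dF_0\ge\tfrac12\int G_0\,dF_0\ge\tfrac12w_0.\qquad∎$$

**Lemma 3.3.** *In a limit auction, $\lambda_1\le\lambda_2=\dots=\lambda_k$. If $c_1=c_2$, then all multipliers are equal and all intercepts are zero.*

*Proof.* Suppose that $\lambda_h<\lambda_i$. Since $\mathbb Et_i\ge c_i>0$, Lemma 3.2(2) gives $u_h>0$ with positive probability. By Lemma 3.2(1), $\lambda_h$ is smaller than every other multiplier. By Lemma 3.2(3), $c_h$ is larger than every other adversary's budget. So $h=1$ and $c_1>c_2$. When all multipliers are equal, the intercepts vanish by Lemma 3.2(1). ∎

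For the rest of this section, the symbols $\mu,\lambda,\rho,A,L$ refer to a given limit auction and not to $\Psi$. Put $\mu=\lambda_1$, $\lambda=\lambda_2$, $\rho=\mu/\lambda$, $u=u_1$, and $s=1-\mathbb Eu$. Then
$$W_0=s-\mu b-\lambda c.\tag{7}$$

An arbitrary algorithm need not have a territory. The next lemma shows that it nevertheless obeys constraints like those of a territory of some size $A$.

**Lemma 3.4.** *Suppose that $\rho<1$, and let $\kappa=\kappa(\rho)$. There are $L\in[0,1]$, $A=1-L$, and $M\le A$ such that*

1. *$s=\rho L+M$;*
2. *$\rho L\le2\lambda c$;*
3. *$2\sigma M-\sigma^2A\le2\mu a$ whenever $2\sigma-\sigma^2\le2\rho$;*
4. *$W_0\le A-\kappa(A-M)$.*

*Proof.* Fix a local equilibrium. Let $Y=\max_{i\ge2}X_i$ have distribution function $V$, and let $x(q)$ be the quantile function of $X_0$. Put $T=u/(1-\rho)$. By Lemma 3.2(2), $T\le1$ and $Y\le T/\lambda$. By E1,
$$\mu x(q)\ \ge\ \xi(q):=\big(qV(x(q))-u\big)^+.\tag{8}$$
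Define $\eta\in[0,1]$ by
$$\eta\rho^2T^2=\min\Big\{\rho^2T^2,\ 2\mu\int_0^Tx(q)\,dq\Big\},$$
with $\eta=1$ if $T=0$. Let $\zeta=(1-\eta)T$, $L=\mathbb E\zeta$, and $M=\mathbb E(1-u-\rho\zeta)$. Statement 1 holds by definition. Also, $A-M=\mathbb E(\eta u)\ge0$. We prove the other statements for one object and then take expectations.

Statement 2. We may assume $\eta<1$. Let $X'=x(q)$, where $q$ is uniform in $(0,T)$ and independent of $Y$. Then $X'$ has mean $\eta\rho^2T/(2\mu)$. The distribution function of $\max\{X',Y\}$ is at most $F_0V/T\le1-\rho+\mu x/T$, so its mean is at least $\rho^2T/(2\mu)$. Hence $Y$ has mean at least $\rho^2\zeta/(2\mu)$. It follows that $2\lambda\sum_{i\ge2}e_i\ge\rho\zeta$.

Statement 3. We have $F_0(T/\lambda)=G_1(T/\lambda)\le u+\rho T=T$. So for $q>T$ we have $x(q)>T/\lambda$, and (8) reads $\mu x(q)\ge q-u$. Since $T-u=\rho T$,
$$2\mu e_0\ge\eta\rho^2T^2+(1-u)^2-\rho^2T^2=\eta(1-u)^2+(1-\eta)(1-T)(1-T+2\rho T).$$
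Now $(1-u)^2\ge2\sigma(1-u)-\sigma^2$, and $1-T+2\rho T\ge\min\{1,2\rho\}\ge2\sigma-\sigma^2$. Substituting these bounds gives
$$2\mu e_0\ge2\sigma(1-u-\rho\zeta)-\sigma^2(1-\zeta).$$

Statement 4. We must show $w_0\le1-\zeta-\kappa\eta u$, which is trivial if $T=0$. Assume $T>0$. Let $y<x(q)$ lie in the support of $F_1$, and put $m=G_1(y)=u+\mu y$. Then $m\le qV(x(q))$. Also, $F_1(y)m=K(y)\le\lambda y=(m-u)/\rho$. Hence
$$\rho F_1(y)\le1-\frac um\le1-\frac u{qV(x(q))}.$$
Taking the supremum over $y$, we find that the bid $x(q)$ exceeds all other bids with probability at most $\xi(q)/(\rho q)$. This also holds if no such $y$ exists, since the probability is then zero.

The function $\xi$ vanishes on $(0,u]$. On $(u,T)$, the ratio
$$\frac{\xi(q)}{q-u}=\Big(V(x(q))-\frac{u\,(1-V(x(q)))}{q-u}\Big)^+$$
is nondecreasing and at most $1$. By (8), its average under the weight $(q-u)\,dq$ is at most $\eta$. Since $1/q$ decreases, Chebyshev's association inequality and (1) give
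$$w_0\le1-T+\int_u^T\frac{\xi(q)}{\rho q}\,dq\le1-T+\eta(T-\kappa u)=1-\zeta-\kappa\eta u.\qquad∎$$

### 3.2 Matching upper bounds on $\mathcal D$'s winning

**Lemma 3.5.** *If $b\le c$, then $W_0\le v$.*

*Proof.* Let $t=\max_{i\ge2}t_i$. On every object,
$$\lambda\sum_{i\ge2}e_i=\sum_{i\ge2}w_i\le K(t)\le\lambda t.$$
Thus $\mathbb Et\ge c\ge b$. By Lemma 3.2(2), $W_1=\mathbb Eu+\mu b\ge\lambda b$. So the adversaries together win at least $\lambda C$. By Lemma 3.2(4), $W_0\le2\lambda a$. Therefore $W_0\le2a/(2a+C)$. ∎

**Lemma 3.6.** *If $b>c$, then $W_0\le v$.*

*Proof.* Since $G_1(x)\le u+\mu x$, the highest bid other than $X_1$ has mean at least $(1-u)^2/(2\mu)$. Jensen's inequality and Lemma 3.2(2) give
$$2\mu S\ge s^2,\qquad s\ge\rho.\tag{9}$$

Case 1: $2\lambda\max\{b,S\}\ge1$. By (7), (9), and $0\le s\le1$,
$$W_0\le s-\frac{s^2b}{2S}-\frac c{2\max\{b,S\}}\le v_0\le v.$$

Case 2: $2\lambda\max\{b,S\}<1$. Put $\alpha=2\lambda a$ and $\beta=2\lambda c$. Then $\lambda b<\frac12$, and (9) gives $\rho\le\alpha+\beta<1$. So Lemma 3.4 applies.

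For $t\ge1$, let $r(t)=\beta+\alpha/t^2$. If $tr(t)\le1$, then the point $(r,tr)$ with $r=r(t)$ lies in the triangle. The function $\mu(\cdot,\cdot)$ equals $\lambda r$ there, so
$$f(r,tr)=\frac\alpha t+\frac\beta2-\lambda br,\qquad g(r,tr)=\alpha\varphi(r,t).\tag{10}$$
We will find a $t$ for which both values are at least $W_0$.

Let $\kappa=\kappa(\rho)$ and $\bar\sigma=2(\kappa-1)/\kappa$. Comparing the coefficients of power series, and using $2\kappa-1\le\kappa^2$, we have
$$\rho\kappa\le2(\kappa-1)\le\rho(2\kappa-1)\le\rho\kappa^2.$$
Thus $\bar\sigma\ge\rho$ and $2\bar\sigma-\bar\sigma^2\le2\rho$. If $\bar\sigma\ge1$, then $\kappa\ge2$, which forces $\rho>\frac12$. Consequently, every $\sigma\in[0,\min\{1,\bar\sigma\}]$ satisfies $\sigma\le2\sigma-\sigma^2\le2\rho$.

Let $t_0\ge1$ be the largest $t$ with $t\rho\le\min\{1,\bar\sigma\}$ and $r(t)\ge\rho$. For $1\le t\le t_0$ we have $t\le2$, and Lemma 3.4(3) with $\sigma=t\rho$ gives
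$$M\le\frac\alpha{2t}+\frac{t\rho A}2.\tag{11}$$
By (7), (11), and Statements 1 and 2 of Lemma 3.4,
$$\begin{aligned}W_0&\le\Big(1-\frac t2\Big)\rho L+\Big(\frac t2-\lambda b\Big)\rho+\frac\alpha{2t}-\frac\beta2\\&\le\Big(1-\frac t2\Big)\beta+\Big(\frac t2-\lambda b\Big)r(t)+\frac\alpha{2t}-\frac\beta2=\frac\alpha t+\frac\beta2-\lambda br(t).\end{aligned}\tag{12}$$

Next we show that
$$W_0\le\alpha\varphi(\rho,t_0).\tag{13}$$
If $t_0\rho=1$, then $\kappa\ge2$. Lemma 3.4(4) and (11) then give $W_0\le2M-A\le\alpha\rho$, which is (13). Otherwise, they give
$$W_0\le\frac{\kappa\alpha}{2t_0}-\frac\kappa2(\bar\sigma-t_0\rho)A.$$
By the maximality of $t_0$, either $t_0\rho=\bar\sigma$ or $r(t_0)=\rho$. In the first case, the coefficient of $A$ is zero. In the second, it is nonpositive and $A\ge1-\beta/\rho=\alpha/(t_0^2\rho)$. In both cases we may replace $A$ by $\alpha/(t_0^2\rho)$, which yields (13).

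If $t_0r(t_0)\le1$, take $t=t_0$. Then $\varphi(r(t),t)\ge\varphi(\rho,t_0)$. Otherwise, since $r(1)<1$, we can take $t\in(1,t_0)$ with $tr(t)=1$. Then
$$\varphi(r(t),t)=\frac1t\ge\frac1{t_0}=\varphi(1/t_0,t_0)\ge\varphi(\rho,t_0).$$
In either case, (10), (12), and (13) show that $W_0\le\min\{f,g\}$ at the point $(r(t),tr(t))$. ∎

**Theorem 3.7.** *Fix $k\ge2$ and positive budgets, and define $v$ by (2).*

1. *With any bidding algorithm and in any response, $\mathcal D$ wins at most $vn+o(n)$ objects.*
2. *With $\Psi$, she wins $vn+O(1)$ objects in some $O(1)$-response that consists of position-randomized algorithms.*

*Proof.* Statement 1 follows from Lemmas 3.1, 3.5, and 3.6. Statement 2 is Lemma 2.2. ∎

Following [5], call $v(a+C)/a$ the limiting *effective winning ratio* of $\mathcal D$.

**Corollary 3.8.**

1. *If $b\le c$, this ratio is $2(a+C)/(2a+C)$. It exceeds $1$ and tends to $2$ as $a/C\to0$.*
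2. *If $c<b\le a+c/2$, then $v=1-C/(2S)$.*

*Proof.* Statement 1 is immediate. For Statement 2, (9) gives $\lambda\ge s/(2S)$. So $W_0\le s-(s^2b+sc)/(2S)$ in every limit auction. The right side increases on $[0,1]$ and equals $v_0$ at $s=1$. Since $v$ is attained and $v\ge v_0$, we have $v=v_0$. ∎

*Remark.* Against a single adversary, the corresponding ratio tends to $1/2$ as $a/C\to0$ [5].

## 4 Guarantees in every response

In this section, the regions of a limit auction are the territory and its complement. On the complement, $X_0=0$ and $w_0=0$. There $G_1(1/\lambda_2)=1$, so E1 and Lemma 3.2(2) give
$$u_1=1-\frac{\lambda_1}{\lambda_2},\qquad\lambda_1e_1+\lambda_2\sum_{i\ge2}e_i=\frac{\lambda_1}{\lambda_2}.\tag{14}$$
We also use the following consequence of E1:
$$\text{if } F_0(x)\le\nu x\text{ for all }x\text{ and }\lambda_i>\nu,\text{ then } e_i=w_i=0.\tag{15}$$

**Lemma 4.1.** *Suppose that $c_1=c_2$, and let $\nu=1/(2a+C)$. In every limit auction, the common multiplier is at least $\nu$. If $\mathcal D$ uses $\Psi$, it equals $\nu$, and $W_0=v$.*

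*Proof.* By Lemmas 3.2(4) and 3.3, $1=W_0+\lambda_1C\le\lambda_1(2a+C)$. Suppose that $\mathcal D$ uses $\Psi$ and $\lambda_1>\nu$. By (15), she wins her whole territory, which has size $2a\nu$. Then $\lambda_1C\le1-2a\nu=\nu C$, a contradiction. ∎

**Lemma 4.2.** *If $k=2$, $b>c$, and $\mathcal D$ uses $\Psi$, then $W_0\ge v$ in every limit auction.*

*Proof.* The symbols $\rho,\sigma,\mu,\lambda,\tau,A,L,H,P_0,z$ have their meanings from Section 2.

Outside the territory, $F_1(x)\le\lambda_2x$ and $F_2(x)\le u_1+\lambda_1x$. So $e_1\ge1/(2\lambda_2)$ and $e_2\ge\lambda_1/(2\lambda_2^2)$, and (14) forces equality in both. Since $c=L\mu/(2\lambda^2)$ by (4), the budget of $\mathcal A_2$ gives
$$\lambda_1/\lambda_2^2\le\mu/\lambda^2.\tag{16}$$
Equality holds exactly when he spends nothing on the territory. The spending of $\mathcal A_1$ on the territory is
$$z'=b-\frac L{2\lambda_2}=z+\frac L2\Big(\frac1\lambda-\frac1{\lambda_2}\Big).\tag{17}$$
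In the rest of the proof, local equilibria belong to the territory, so $F_0=H$.

Case 1: $\lambda_1>\mu$. By (16) and (17), $\lambda_2>\lambda$ and $z'>z$. We show that $F_1\ge P_0$. By (4), this gives $z'\le z$, a contradiction.

Suppose that $F_1(x)<P_0(x)$ for some $x>0$. Let $y\ge x$ be the infimum of the points at which $F_1$ exceeds $F_1(x)$. Then $y$ is in the support of $F_1$. The function $t/H(t)$ is continuous and nondecreasing for $t>0$. So there is an $x'\in(0,x)$ such that $H(t)F_1(x)<\lambda t$ for all $t\in[x',y]$.

By E1 and E2, $F_2$-almost every $t$ satisfies $\lambda_2t=H(t)F_1(t-)$. Since $F_1(t-)\le F_1(x)$ for $t\le y$, $F_2$ has no mass in $[x',y]$. Therefore
$$G_1(x')\ge G_1(y)-\mu(y-x')>u_1+\lambda_1x',$$
contrary to E1.

Case 2: $\lambda_1<\mu$. By (16), $\lambda_1/\lambda_2<\rho\le\sigma$. Applying E1 at $\max\{\tau,1/\lambda_2\}$, where $G_1=1$, gives $u_1>1-\sigma$. Hence $(u_1+\lambda_1x)/H(x)$ strictly decreases on $[0,\tau]$; its value at $0$ may be infinite. The nondecreasing function $F_2$ is at most this ratio and equals it on the support of $F_1$. So $X_1\ge\tau$, and $z'\ge A\tau>z$.

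By (17), $\lambda_2>\lambda\ge1/\tau$. Thus $X_2<X_1$, and $w_2=e_2=0$. Equality must then hold in (16). This is impossible, since $\lambda_1<\mu$ and $\lambda_2>\lambda$.

Case 3: $\lambda_1=\mu$. By (16), $\lambda_2\ge\lambda$. Suppose that $\lambda_2>\lambda$. If $\sigma=1$, then $e_2=0$ by (15). If $\sigma<1$, E1 at $\tau$ gives $u_1\ge1-\sigma$. Every $y$ in the support of $F_1$ then satisfies $H(y)F_2(y)\ge H(y)>0$. So $X_2\le X_1$, and E2 again gives $e_2=0$. Either way, equality holds in (16), a contradiction.

Hence $\lambda_2=\lambda$. So $\mathcal A_2$ spends nothing on the territory, and $z'=z$. On the territory, $w_0=\Pr(X_0>X_1)\ge\sigma-\mu e_1$. Therefore $W_0\ge A\sigma-\mu z=v$. ∎

**Lemma 4.3.** *Let $\Delta=c_1-c_2$ and $\theta=1-4\Delta/C$, and suppose that $0<\theta<1$. Let $\mathcal D$ use the algorithm of §2.1 with the parameters $\sigma=1$ and $A=2a\theta/(2a\theta+C)$. Then $W_0=A$ in every limit auction.*

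*Proof.* Let $L=1-A$ and $\nu=A/(2a)=\theta L/C$. On the territory, $F_0(x)\le\nu x$. By (15), it suffices to prove $\lambda_1>\nu$.

Put $\rho=\lambda_1/\lambda_2$. By (14), $\rho L\le\lambda_2C$. Hence $\lambda_1\ge\rho^2L/C$, and it suffices to prove $\rho^2>\theta$. We may assume $\rho<1$.

By Lemma 3.2(3), $e_1\ge e_2$ on every object, and $e_1-e_2\ge(1-\rho)/(2\lambda_2)$ outside the territory. So $(1-\rho)L\le2\lambda_2\Delta$. Adding $\rho L\le\lambda_2C$ gives $\lambda_2\ge L/(C+2\Delta)>\nu$. By (15), only $\mathcal A_1$ can spend on the territory; let $z$ be the amount. Now (14) gives $L/\lambda_2\ge C-z$, and so
$$\Delta\ge z+\frac{(1-\rho)L}{2\lambda_2}\ge z+\frac{(1-\rho)(C-z)}2\ge\frac{(1-\rho)C}2.$$
Thus $\rho^2\ge(1-2\Delta/C)^2>\theta$. ∎

**Theorem 4.4.** *Fix $k\ge2$ and positive budgets.*

1. *If $k=2$ or $c_1=c_2$, then $\Psi$ wins $vn+o(n)$ objects in every response.*
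2. *If $\theta=1-4(c_1-c_2)/C$ is positive, then a position-randomized algorithm wins $\frac{2a\theta}{2a\theta+C}\,n+o(n)$ objects in every response.*

*Proof.* Combine Lemma 3.1, Lemmas 4.1–4.3, and Theorem 3.7(1). ∎

*Remark.* Against one adversary with budget $b>a$, $\mathcal D$ wins the fraction $a/(2b)$ [5]. If a second adversary with budget $b$ arrives, her fraction rises to $a/(a+b)$ in every response. Statement 2 also shows that if $c_1\le\delta C$ with $\delta<1/4$, she can secure the fraction $(1-4\delta)v$ in every response.

## 5 Collusion and objects of several kinds

### 5.1 Non-pooling collusion

Replace $\mathcal D$ by $p\ge2$ disadvantaged bidders whose positive budgets $a_1,\dots,a_p$ sum to $a$. They choose their algorithms simultaneously, and the adversaries learn all of these algorithms.

In the *divided algorithm*, the territory of $\Psi$ is split in proportion to the budgets. Each member applies the rule of $\Psi$, with the same $\sigma$, to her own part and her own budget. No money or randomness is shared.

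**Theorem 5.1.**

1. *Theorem 3.7 and Theorem 4.4(1) hold for the total winning of the group, with the divided algorithm in place of $\Psi$.*
2. *Suppose that $c_1=c_2$. Under the divided algorithm, member $d$ wins $2a_dn/(2a+C)+o(n)$ objects in every response. If $a_d\le C/2$, no unilateral change of her algorithm gains more than $o(n)$ objects, whichever response follows. If $a_d>C/2$, some change gains $\Omega(n)$ objects in every response.*

*Proof.* Statement 1. Let $X_0$ be the highest bid of the group. The proof of Lemma 3.1 uses nothing about ties except that a highest bid wins, so it still applies. Under the divided algorithm, $X_0$ has the same distributions as under $\Psi$, up to $O(1/n)$ and apart from $O(1)$ objects. The earlier proofs use nothing else.

Statement 2. Let $\nu=1/(2a+C)$, and let $\lambda\ge\nu$ be the common multiplier. Under the divided algorithm, $\lambda=\nu$. By Lemma 3.2(4), member $d$ wins at most $2\nu a_d$. These bounds sum to $v$, so each is attained.

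Now let member $d$ deviate. Let $Q$ be the union of the other members' parts. Its complement $R$ has size $\nu(2a_d+C)$. Suppose that in the limit she spends $z$ on $Q$. She wins at most $\nu z$ there. By Lemma 3.2(4), she wins an amount $y\le2\lambda(a_d-z)$ on $R$.

If $\lambda=\nu$, her total is at most $2\nu a_d$. If $\lambda>\nu$, the adversaries win nothing on $Q$, by (15). Then $y+\lambda C=\nu(2a_d+C)$, and so
$$\nu z+y\ \le\ 2\nu a_d+\nu z\Big(1-\frac{2C}{2a_d-2z+C}\Big).\tag{18}$$
For $a_d\le C/2$, this is at most $2\nu a_d$.

For $a_d>C/2$, choose $z>0$ such that $2a_d-2z>C$ and $\nu z$ is less than the size of $Q$. Let her spend $z$ on objects of $Q$, bidding just above every bid of their owners. This wins $\nu z$ in the limit. Let her spend the rest on a territory inside $R$ with $\sigma=1$ and size $2\nu'(a_d-z)$, where
$$\nu'=\frac{\nu(2a_d+C)}{2a_d-2z+C}>\nu.$$
All of $R$ is won by her or by the adversaries, so Lemma 3.2(4) gives $\lambda\ge\nu'$. If $\lambda>\nu'$, then (15) confines the adversaries' winning $\lambda C$ to a set of size $\nu'C$, which is impossible. Hence $\lambda=\nu'$ and $y=2\nu'(a_d-z)$. Her total equals the right side of (18), which exceeds $2\nu a_d$. ∎

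In particular, if all bidders have equal budgets and $k\ge2$, the collusion is self-enforcing. In the limit, each disadvantaged bidder then wins twice as many objects as each adversary.

### 5.2 Objects of several kinds

We return to one disadvantaged bidder. Suppose that there is a fixed finite number of kinds of objects, and that kind $t$ has $q_tn+O(1)$ objects, where $q_t>0$. Each $\mathcal A_i$ has a fixed value $\gamma_{it}>0$ for an object of kind $t$. He maximizes his expected total value, and responses are defined accordingly. Two adversaries are *twins* if they have the same budget and the same values.

A *half-price outcome* consists of prices $p_t>0$ and amounts $y_{it}\ge0$ with $\sum_{i=0}^ky_{it}=q_t$, such that the following hold.

- For $i\ge1$, we have $\sum_tp_ty_{it}=c_i$, and $y_{it}>0$ only if $t$ maximizes $\gamma_{it}/p_t$.
- $\sum_t\frac12p_ty_{0t}\le a$.

The first condition says that the adversaries are in equilibrium in a linear Fisher market [6] for the objects that $\mathcal D$ leaves.

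**Theorem 5.2.** *Suppose that every adversary has a twin.*

1. *For any algorithm of $\mathcal D$ and any response, every limit point of the bidders' winnings of each kind is the allocation of a half-price outcome.*
2. *For every half-price outcome, $\mathcal D$ has a position-randomized algorithm that wins $y_{0t}n+o(n)$ objects of each kind $t$ in every response.*

*Proof.* In Steps 1 and 2 of Lemma 3.1, weight each winning probability of $\mathcal A_i$ by his value for the object. The values are fixed and positive, so only the constants change. Let the regions refine the kinds, and divide by $\gamma_{it}$ on each object. Step 3 then gives a limit auction whose multipliers on kind $t$ are $\lambda_i/\gamma_{it}$. Lemma 3.2 concerns a single object, so it applies to these multipliers.

Statement 1. If twins had $\lambda_h<\lambda_i$, Statements 2 and 3 of Lemma 3.2 would give $c_h>c_i$. So twins have equal multipliers, and all intercepts vanish by Lemma 3.2(1).

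Put $p_t=\max_i\gamma_{it}/\lambda_i$. By Lemma 3.2(2), an adversary with $\gamma_{it}/p_t<\lambda_i$ bids zero on kind $t$ and wins none of it. Every other adversary has $\gamma_{it}/p_t=\lambda_i$ and $e_i=p_tw_i$ there. By Lemma 3.2(4), $p_tw_0\le2e_0$. Taking expectations proves the statement.

Statement 2. Within each kind $t$ with $y_{0t}>0$, let $\mathcal D$ use a territory of size $y_{0t}$, with $\sigma=1$ and budget $p_ty_{0t}/2$. Her limiting bid there is uniform in $[0,p_t]$. Let $(p',y')$ be the outcome obtained in Statement 1 from a limit auction. She wins nothing outside her territories, so $y'_{0t}\le y_{0t}$.

Let $J=\{t\mid p'_t\ge p_t\}$. For $t\notin J$, (15) gives $y'_{0t}=y_{0t}$. Suppose that $y'_{it}>0$ for some $i\ge1$ and $t\in J$. For every $t'\notin J$,
$$\frac{\gamma_{it'}}{p_{t'}}<\frac{\gamma_{it'}}{p'_{t'}}\le\frac{\gamma_{it}}{p'_t}\le\frac{\gamma_{it}}{p_t}.$$
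So in the outcome $(p,y)$, $\mathcal A_i$ spends his whole budget within $J$. Hence
$$\sum_{t\in J}p'_t(q_t-y'_{0t})\le\sum_{t\in J}p_t(q_t-y_{0t}).$$
Since $p'_t\ge p_t>0$ and $y'_{0t}\le y_{0t}$ on $J$, this forces $y'_{0t}=y_{0t}$ on $J$ as well. ∎

## 6 Open problems

Our results are asymptotic, whereas the two-bidder solution of [5] is exact for every $n$. We do not know whether the error in Theorem 3.7(1) is $O(1)$ for $O(1)$-responses.

For $k\ge3$ and $c_1>c_2$, we have determined the optimum when the response favors $\mathcal D$. When the response is the worst one for her, Theorems 3.7 and 4.4(2) give only bounds, and the exact optimum remains to be found.

Finally, our bidders form two layers of information. Kao et al. [9] asked about information structures given by arbitrary directed graphs. A natural next case is a chain, in which each bidder knows the algorithms of all earlier ones.
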